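# An Exact Supercalmness Test for Sequential Quadratic Programming with Nonunique Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Levy characterized partial supercalmness by a graphical derivative, and deduced superlinear convergence of a primal sequential quadratic programming (SQP) method for nonlinear programs with a unique multiplier. We show that his derivative test, taken with weak\* limits, extends to exactly those normed image spaces that have the Schur property. For the SQP multifunction we replace it by an explicit test, valid in Hilbert space for any closed convex outer function on $\mathbb R^m$ and any nonempty multiplier set. Suppose the limiting model Hessian is coercive on the critical directions and all abnormal multipliers have positive curvature. (Under the usual constraint qualification there are no abnormal multipliers.) Then the method is well defined and its multifunction is partially supercalm if and only if the least Lagrangian curvature over all multipliers, minus the model curvature, is invariant under translation by critical directions. The assumption on abnormal multipliers cannot be weakened in terms of second-order data, and for nonlinear programs the coercivity is necessary as well. For nonlinear programs with Lipschitz second derivatives, these conditions give a one-step estimate of order $3/2$, and we determine when the second-order data guarantee order $2$.

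**Key words** supercalmness · multifunctions · convergence analysis · sequential quadratic programming · nonunique multipliers.

**AMS Subject Classification** Primary: 49J53 · Secondary: 90C30, 90C55.

## 1. Introduction

Let $\mathcal P,\mathcal Q,\mathcal X$ be normed spaces. Following Levy [10], we call a multifunction $S:\mathcal P\times\mathcal Q\rightrightarrows\mathcal X$ *partially supercalm with respect to $p$ at $(\bar p,\bar q)$ for $\bar x$* when each $L_p>0$ can be paired with some $L_q>0$ so that

$$\|x-\bar x\|\le L_p\|p-\bar p\|+L_q\|q-\bar q\| \tag{1}$$

for all $(p,q,x)$ in the graph of $S$ sufficiently near $(\bar p,\bar q,\bar x)$. If $p$ is the current iterate of an algorithm, $q$ an error in its subproblem and $x$ the next iterate, then (1) is a uniform one-step form of superlinear convergence.

For finite-dimensional $\mathcal P$ and $\mathcal X$, [10, Theorem 3.3] says that this property holds exactly when the outer graphical derivative satisfies $DS(\bar p,\bar q|\bar x)(p,0)\subseteq\{0\}$ for all $p$. In [10, Corollary 3.1] the test is applied to a primal SQP method, whose model Hessians need not come from multiplier updates. Superlinear convergence is obtained when the multiplier is unique, the limiting model Hessian is the Hessian of the Lagrangian, and a second-order condition holds.

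Uniqueness of the multiplier is also assumed in Bonnans' theorem for the usual SQP method [3] and in its extensions to composite and conic problems [12, 13]. Without uniqueness the method can slow down [14], and the usual remedy is to modify the subproblem or the multiplier update [1, 8, 14, 15]. A different line of work assumes that a given primal–dual sequence converges and characterizes its primal rate by a condition along that sequence. This was done in [2] for equations, in [7] under second-order sufficiency with no constraint qualification, and in [13, 16] for composite problems and perturbed methods. Those results do not decide from the problem data whether the steps exist and are superlinear.

We settle this question for the uniform property (1), with no assumption on dual iterates. Let $W_y$ be the Hessian of the Lagrangian for the multiplier $y$, and let $H$ be the limiting model Hessian. The deciding quantity is

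$$\psi(d)=\inf_{y}\ \langle d,(W_y-H)d\rangle ,$$

where $y$ runs over all multipliers. Our main result, Theorem 3.2, assumes that $H$ is coercive on the critical directions and that a condition weaker than the usual constraint qualification holds. It states that the method is well defined and partially supercalm if and only if $\psi$ is invariant under translation by critical directions. The setting of [10, Corollary 3.1] has $\psi\equiv0$. The theorem needs no polyhedrality, no second-order regularity of the outer function, and no finite dimensionality of the primal space.

Section 2 describes the method and connects partial supercalmness to convergence. In Section 3 we first find the exact range of the derivative test and then prove the main theorem. Section 3.1 returns to nonlinear programs, where we obtain a criterion involving finitely many multipliers and a sharp one-step estimate.

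## 2. Convergence of the Primal SQP Method via Partial Supercalmness

We consider the problem

$$\min\ f(x)+\theta(g(x))\quad\text{over }x\in\mathcal X, \tag{2}$$

where $\mathcal X\neq\{0\}$ is a real Hilbert space and $\theta:\mathbb R^m\to(-\infty,\infty]$ is lower semicontinuous and convex. The mappings $f:\mathcal X\to\mathbb R$ and $g:\mathcal X\to\mathbb R^m$ are $C^2$ near a point $\bar x$ with $\theta(g(\bar x))<\infty$. After translations we have $\bar x=0$, $f(0)=0$, $g(0)=0$ and $\theta(0)=0$.

We write $a=\nabla f(0)$, $A=\nabla g(0)$ and $Q=\nabla^2g(0)$. Bounded self-adjoint operators are identified with their bilinear forms, and $B[d]$ abbreviates $B[d,d]$ for any bilinear map $B$. Put

$$Y=\{y\in\partial\theta(0): a+A^*y=0\},\qquad Z=\{y\in N_{\operatorname{dom}\theta}(0):A^*y=0\}.$$

**We assume throughout that the multiplier set $Y$ is nonempty.** The nonzero elements of $Z$ are the *abnormal multipliers*. The condition $Z=\{0\}$ is Robinson's constraint qualification, which for nonlinear programs is the Mangasarian–Fromovitz constraint qualification.

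**The Primal SQP Method:** From an iterate $x_k$ and a bounded self-adjoint operator $H_k$, take $x_{k+1}$ to be a stationary point, for instance a local minimizer, of

$$w\mapsto f(x_k)+\langle\nabla f(x_k),w-x_k\rangle+\tfrac12H_k[w-x_k]+\theta(G(x_k,w)), \tag{3}$$

where $G(x,w)=g(x)+\nabla g(x)(w-x)$.

We fix a bounded self-adjoint operator $H$, which plays the role of the limit of the $H_k$. The method of [10] corresponds to $H_k=\nabla^2(f+g_{u_k})(x_k)$ and $H=\nabla^2(f+g_{\bar u})(0)$, for an auxiliary family of functions $g_u$. With $F=f-\frac12H[\cdot]$, define the convex function

$$m_x(w)=F(x)+\langle\nabla F(x),w-x\rangle+\theta(G(x,w)).$$

For $(x_k,H_k)=(x,H)$, the objective (3) equals $m_x(w)+\frac12H[w]$. The *SQP multifunction* is therefore

$$S(x,q)=\{w: q-Hw\in\partial m_x(w)\}. \tag{4}$$

Its partial supercalmness always means with respect to $x$ at $(0,0)$ for $0$. For nonlinear programs, (4) differs from the multifunction in [10, (8)] by a constant shift of $q$ and a term $o(\|x\|+\|w\|)$, and neither affects this property.

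We call the method *well defined* if, for every neighborhood $X$ of $0$, the function (3) has a local minimizer in $X$ whenever $(x_k,H_k)$ is sufficiently near $(0,H)$. The next result adapts [10, Proposition 2.1].

**PROPOSITION 2.1** (superlinear convergence). *If $S$ is partially supercalm, there are $\delta>0$ and a neighborhood $X$ of $0$ such that every sequence of iterates in $X$ with $\|H_k-H\|\le\delta$ converges to $0$. The rate is superlinear if $H_k\to H$. If the method is also well defined, then for small enough $\delta$ such sequences exist from every $x_0$ near $0$.*

*Proof.* Stationarity means that $x_{k+1}\in S(x_k,q_k)$ for $q_k=(H-H_k)(x_{k+1}-x_k)$. For small $X$ and $\delta$, (1) gives

$$\|x_{k+1}\|\le L_x\|x_k\|+L_q\|H_k-H\|\,(\|x_{k+1}\|+\|x_k\|).$$

Taking $L_x=1/4$ and $L_q\delta\le1/5$ yields $\|x_{k+1}\|\le\frac9{16}\|x_k\|$. This proves convergence, and it keeps the iterates in the region where the subproblems have local minimizers. Once $x_k\to0$, the displayed bound eventually holds with any $L_x>0$ and its associated $L_q$. This gives the superlinear rate when $H_k\to H$. □

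For later use, set $W_y=\nabla^2(f+\langle y,g\rangle)(0)$ and $B_y=W_y-H$ for $y\in\mathbb R^m$. With $t=\|x\|+\|w\|\to0$, Taylor's formula gives

$$G(x,w)=Aw+Q[x,w]-\tfrac12Q[x]+o(t^2), \tag{5}$$

$$m_x(w)=\langle a,w\rangle+\theta(G(x,w))+B_0[x,w]-\tfrac12B_0[x]+o(t^2). \tag{6}$$

Since $\theta\ge\langle y,\cdot\rangle$ for $y\in Y$, it follows that

$$m_x(w)\ge B_y[x,w]-\tfrac12B_y[x]+o(t^2), \tag{7}$$

uniformly for $y$ in bounded subsets of $Y$.

## 3. Characterizations of Partial Supercalmness

We begin by asking how far the derivative test can be extended; see [5] for related tests in Banach spaces. Let $S:\mathcal P\times\mathcal Q\rightrightarrows\mathcal X$ be any multifunction between normed spaces. For $p\in\mathcal P^{**}$, let $\widehat DS(p)$ consist of all $x\in\mathcal X^{**}$ such that $(p,x)$ is a weak\* cluster point of a bounded sequence $(p_k,x_k)$ satisfying

$$\bar x+t_kx_k\in S(\bar p+t_kp_k,\bar q+t_kq_k)\quad\text{for some }t_k\downarrow0,\ \|q_k\|\to0 .$$

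For finite-dimensional $\mathcal P$ and $\mathcal X$, this set is $DS(\bar p,\bar q|\bar x)(p,0)$. Recall that $\mathcal X$ has the *Schur property* if its weakly null sequences converge in norm, as they do in $\ell_1$.

**THEOREM 3.1** (range of the derivative test). *For any normed spaces $\mathcal P,\mathcal Q,\mathcal X$, the following are equivalent:*

(a) *The space $\mathcal X$ has the Schur property.*

(b) *For every $S:\mathcal P\times\mathcal Q\rightrightarrows\mathcal X$, partial supercalmness with respect to $p$ at $(\bar p,\bar q)$ for $\bar x$ is equivalent to $\widehat DS(p)\subseteq\{0\}$ for all $p\in\mathcal P^{**}$.*

*Proof.* In any space, (1) gives $\limsup\|x_k\|\le L_p\sup\|p_k\|$ for the sequences above and every $L_p>0$. Thus partial supercalmness implies $\widehat DS(p)\subseteq\{0\}$.

Suppose (a) holds and $S$ is not partially supercalm. Take points of the graph, converging to the base point, that violate (1) with a fixed $L_p$ and with $L_q=k$. As in [10], divide their displacements by the norm $t_k$ of the $\mathcal X$-component. This gives $\|x_k\|=1$, $\|p_k\|\le1/L_p$ and $\|q_k\|\le1/k$. By (a), some $\xi\in\mathcal X^*$ satisfies $\xi(x_k)\ge1$ along a subsequence. The Banach–Alaoglu theorem gives a cluster point $(p,x)$ of this subsequence, and $x\ne0$.

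If (a) fails, choose a weakly null sequence of unit vectors $e_j$, and let $S$ have the constant value $\{\bar x\}\cup\{\bar x+e_j/j:j\ge1\}$. Then (1) fails at $(p,q)=(\bar p,\bar q)$. However, the nonzero terms of any admissible sequence $x_k$ are bounded multiples of vectors $e_{j_k}$ with $j_k\to\infty$. Hence $\widehat DS(p)\subseteq\{0\}$ for all $p$. □

In particular, the general test fails in every infinite-dimensional Hilbert space. Even in finite dimensions, using it requires a formula for the derivative. For the SQP multifunction (4), to which we now return, both difficulties can be avoided.

Define

$$\psi(d)=\inf_{y\in Y}B_y[d], \tag{8}$$

and let $Y(d)$ be the set of multipliers attaining the infimum. Let $C$ be the set of $v\in\mathcal X$ for which there are $\lambda_k\downarrow0$, $v_k\to v$, a bounded sequence $e_k\in\mathbb R^m$ and a constant $M_0$ with

$$\lambda_k\langle a,v_k\rangle+\theta(\lambda_kAv_k+\lambda_k^2e_k)\le M_0\lambda_k^2. \tag{9}$$

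We call the elements of $C$ *critical directions*. The set $C$ is a cone containing $0$, and $C+\ker A=C$ because $a\in\operatorname{rge}A^*$. If $\theta$ is the indicator function of a set $K$, then $C$ lies in the usual critical cone. It contains each $v$ in that cone for which the second-order tangent set to $K$ in the direction $Av$ is nonempty.

We use three conditions.

- **(C1)** Every nonzero $y\in Z$ satisfies $\inf_{\|d\|=1}\langle y,Q[d]\rangle>0$.
- **(C2)** $\psi(d+v)=\psi(d)$ for all $d\in\mathcal X$ and $v\in C$.
- **(C3)** There is $\mu>0$ with $H[v]\ge\mu\|v\|^2$ for all $v\in C$.

Apart from $\theta$ and $H$, they involve only first and second derivatives at $0$.

**THEOREM 3.2** (partial supercalmness of the SQP multifunction). *Assume (C3). Under (C1), and in particular when $Z=\{0\}$, the following are equivalent:*

(a) *The invariance condition (C2) holds.*

(b) *The primal SQP method is well defined and $S$ is partially supercalm.*

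(c) *$\operatorname{dist}(0,S(x,0))=o(\|x\|)$ as $x\to0$.*

*In this case any $L_q>1/\mu$ works in (1), whatever the other constant.*

*Without assuming (C1), statement (b) holds for every $C^2$ pair that agrees with $(f,g)$ to second order at $0$ if and only if (C1) and (C2) both hold.*

The proof uses three lemmas. The first constructs good trial points for the subproblem. Correcting a direction by a second-order term found through duality is a standard device in second-order optimality theory [4].

**LEMMA 3.1.** *Assume (C1).*

(i) *The function $\psi$ is finite, even and continuous. The sets $Y(d)$ are nonempty, and for $d\ne0$ they lie in one bounded set.*

(ii) *There are points $c(x)=o(\|x\|)$, with $c(0)=0$, such that $m_x(c(x))\le-\frac12\psi(x)+o(\|x\|^2)$.*

(iii) *For $d\neq0$ and $v\in C$ there is a constant $M$ such that every small $s>0$ admits $t_k\downarrow0$ and $c_k=O(t_k)$ with*
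$$\limsup_k\ t_k^{-2}m_{t_kd}(c_k)\le-\tfrac12\psi(d-sv)+Ms^2 .$$

*Proof.* Let $\sigma(u)=\sup_{y\in Y}\langle y,u\rangle$, so that

$$-\tfrac12\psi(d)=\sigma(-\tfrac12Q[d])-\tfrac12B_0[d]. \tag{10}$$

Let $U=\{u:\langle y,u\rangle<0\text{ for all nonzero }y\in Z\}$, which is the interior of the polar cone of $Z$. By (C1) and compactness of the unit sphere of $Z$, the set $\{-\frac12Q[d]:\|d\|=1\}$ has compact closure in $U$.

If $y_k\in Y$ and $\|y_k\|\to\infty$, the cluster points of $y_k/\|y_k\|$ belong to $Z$. Hence $\langle y_k,u_k\rangle\to-\infty$ whenever $u_k\to u\in U$. So on $U$ the supremum defining $\sigma$ is attained, and the maximizers stay bounded for $u$ in compact subsets of $U$. Being convex and finite on $U$, the function $\sigma$ is locally Lipschitz there. Together with (10) and homogeneity, this proves (i).

Next we show that

$$\sigma(u)=\inf_{z\in\mathcal X,\ \tau>0}\big\{\langle a,z\rangle+\tau^{-1}\theta(\tau(Az+u))\big\}\qquad\text{for }u\in U. \tag{11}$$

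Denote the right side by $h(u)$, for any $u\in\mathbb R^m$. The quotient in braces is nondecreasing in $\tau$, so $h$ is convex and positively homogeneous. Also $h\ge\sigma$. The domain of $h$ is the convex cone generated by $\operatorname{dom}\theta+\operatorname{rge}A$, whose polar is $Z$, so its interior is $U$.

For $u\in U$, a subgradient $y\in\partial h(u)$ therefore exists, and it satisfies $h(u)=\langle y,u\rangle$ and $h\ge\langle y,\cdot\rangle$. Then
$$\langle y,e-Az\rangle\le h(e-Az)\le\langle a,z\rangle+\theta(e)$$
for all $e$ and $z$. Thus $y\in Y$, and (11) follows.

We need a stable form of (11). Let $u_k\to u\in U$, $\tau_k\downarrow0$ and $\eta>0$, and let $E_k:\mathcal X\to\mathbb R^m$ be linear with $\|E_k\|\to0$. We claim there is a bounded sequence $z_k$ such that eventually

$$\langle a,z_k\rangle+\tau_k^{-1}\theta\big(\tau_k((A+E_k)z_k+u_k)\big)\le\sigma(u)+\eta. \tag{12}$$

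Choose a simplex in $U$, with $u$ in its interior, on which $\sigma<\sigma(u)+\eta$. Use (11) to choose a point $z$ for each vertex, and let $\zeta:\mathbb R^m\to\mathcal X$ be the affine map interpolating these choices. By convexity,
$$\langle a,\zeta(b)\rangle+\tau^{-1}\theta(\tau(A\zeta(b)+b))\le\sigma(u)+\eta$$
for all $b$ in the simplex and all small $\tau$. For large $k$ the affine equation $b=u_k+E_k\zeta(b)$ has a solution $b_k$, and $b_k\to u$. The points $z_k=\zeta(b_k)$ satisfy (12).

To prove (ii), take nonzero $x_k\to0$ and $\eta>0$, and put $t_k=\|x_k\|$. Along a subsequence, $-\frac12Q[x_k]/t_k^2\to u\in U$. Apply (12) with
$$\tau_k=t_k^2,\qquad E_k=\nabla g(x_k)-A,\qquad u_k=G(x_k,0)/t_k^2 .$$
By (6), (10) and the continuity of $\sigma$,
$$m_{x_k}(t_k^2z_k)\le-\tfrac12\psi(x_k)+(\eta+o(1))t_k^2.$$
Since the sequence and $\eta$ were arbitrary,
$$\inf_c\Big\{\frac{\|c\|}{\|x\|}+\frac{\max\{0,\,m_x(c)+\frac12\psi(x)\}}{\|x\|^2}\Big\}\to0\quad\text{as }x\to0.$$
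This is (ii).

For (iii), take sequences as in (9), with $e_k\to e$. Put $t_k=\lambda_k/(2s)$, $\tau_k=2t_k^2$ and $E_k=\nabla g(t_kd)-A$. For every $z$,

$$G(t_kd,\,st_kv_k+t_k^2z)=\tfrac12(\lambda_kAv_k+\lambda_k^2e_k)+\tfrac12\tau_k\big((A+E_k)z+u_k\big),$$

where
$$u_k=t_k^{-2}\big(G(t_kd,0)+st_kE_kv_k\big)-2s^2e_k\ \to\ u^s:=-\tfrac12Q[d-sv]+s^2\big(\tfrac12Q[v]-2e\big).$$

For small $s$ we have $u^s\in U$ and $\sigma(u^s)=\sigma(-\frac12Q[d-sv])+O(s^2)$. Take $z_k$ from (12) with $\eta=s^2$, and set $c_k=st_kv_k+t_k^2z_k$. Convexity of $\theta$ and (9) give

$$\langle a,c_k\rangle+\theta(G(t_kd,c_k))\le t_k^2\big(2M_0s^2+\sigma(u^s)+s^2\big).$$

The other terms in (6), divided by $t_k^2$, converge to $-\frac12B_0[d-sv]+\frac12s^2B_0[v]$. Now (10) gives (iii). □

Suppose (C1) and (C2) hold, and let $y\in Y(d)$ and $v\in C$. For every real $s$ we have $B_y[d+sv]\ge\psi(d+sv)=\psi(d)=B_y[d]$. Differentiating at $s=0$ gives

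$$B_y[d,v]=0\qquad\text{for }y\in Y(d),\ v\in C. \tag{13}$$

**LEMMA 3.2.** *Under (C1)–(C3), for each $\beta>0$ and as $(x,w)\to(0,0)$,*
$$m_x(w)+\tfrac12\psi(x)+\beta H[w]\ge\beta\mu\|w\|^2-o(\|x\|^2+\|w\|^2).$$

*Proof.* Otherwise there are $\varepsilon>0$ and $(x_k,w_k)$, with $t_k=\|x_k\|+\|w_k\|\downarrow0$, at which the left side is at most $\beta\mu\|w_k\|^2-\varepsilon t_k^2$. Then (5) and (6) give
$$\langle a,w_k\rangle+\theta(Aw_k+t_k^2e_k)\le O(t_k^2)$$
with $e_k$ bounded.

Let $\Pi$ be the orthogonal projection onto the finite-dimensional space $\operatorname{rge}A^*$. The last inequality is unchanged when $w_k$ is replaced by $\Pi w_k$. Hence, along a subsequence, $\Pi w_k/t_k$ converges to some $v\in C$. The points $v_k=t_kv+(I-\Pi)w_k$ belong to $C$, and $w_k-v_k=o(t_k)$.

Choose bounded $y_k\in Y(x_k)$. By (13), $B_{y_k}[x_k,w_k]=o(t_k^2)$, so (7) gives $m_{x_k}(w_k)+\frac12\psi(x_k)\ge o(t_k^2)$. By (C3), $H[w_k]\ge\mu\|w_k\|^2+o(t_k^2)$. These two bounds contradict the choice of the sequence. □

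The last lemma needs none of (C1)–(C3). It shows that fast steps restrict the constraints themselves.

**LEMMA 3.3.** *Suppose that for some $\kappa<1/2$, every $x$ near $0$ admits $w$ with $G(x,w)\in\operatorname{dom}\theta$ and $\|w\|\le\kappa\|x\|$. Then for each $y\in Z$ we have $\langle y,g(x)\rangle\ge0$ for all $x$ near $0$.*

*Proof.* Let $\phi=\langle y,g\rangle$, so that $\phi(x)=O(\|x\|^2)$. Choose $\alpha\in(1,2)$ with $\gamma:=\alpha(1-\kappa)-1>0$. The function $h(x)=\phi(x)/\|x\|^\alpha$, with $h(0)=0$, is continuous and bounded on a small closed ball of radius $\rho$ about $0$. Suppose its infimum $\iota$ on this ball is negative.

For any $\varepsilon>0$, Ekeland's principle [6] gives a point $x$ with $h(x)\le\iota/2$ that minimizes $h+\varepsilon\|\cdot-x\|$ over the ball. Take $w$ as in the hypothesis. Then $\phi(x)+\langle\nabla\phi(x),w-x\rangle=\langle y,G(x,w)\rangle\le0$. Since $h(x)<0$,

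$$-2\rho\varepsilon\le\langle\nabla h(x),w-x\rangle\le-h(x)+\alpha h(x)\frac{\langle x,x-w\rangle}{\|x\|^2}\le\gamma h(x)\le\frac{\gamma\iota}{2}.$$

This is false for small $\varepsilon$. □

*Proof of Theorem 3.2.* Assume (a). For $w\in S(x,q)$, the subgradient inequality at $c=c(x)$ reads
$$m_x(w)+H[w]\le m_x(c)+\langle q,w-c\rangle+H[w,c].$$
Lemma 3.1(ii) and Lemma 3.2 with $\beta=1$ turn this into
$$\mu\|w\|^2\le\|q\|\big(\|w\|+o(\|x\|)\big)+o(\|x\|^2+\|w\|^2).$$
If $\|w\|>L_x\|x\|+L_q\|q\|$ along a sequence tending to the origin, division by $\|w\|^2$ gives $\mu\le1/L_q$. So (1) holds for every $L_x>0$ and every $L_q>1/\mu$.

To see that the method is well defined, fix a small $\rho>0$ and let $(x_k,H_k)$ be sufficiently near $(0,H)$. By Lemma 3.2 with $\beta=1/2$, the objective (3) is at least $\mu\rho^2/4$ on the sphere $\|w\|=\rho$. By Lemma 3.1(ii), it is smaller than this at the interior point $c(x_k)$.

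The form $H_k[\cdot]$ is nonnegative on $\ker A\subseteq C$, a closed subspace of finite codimension. It is therefore the sum of a convex form and a weakly continuous one. So (3) is weakly lower semicontinuous and attains its minimum over the ball, necessarily in the interior. This proves (b).

The implication (b)$\Rightarrow$(c) follows by applying (1) with $q=0$ to the local minimizers.

Assume (c). Fix $d\ne0$, a nonzero $v\in C$ and a small $s>0$, and take $t_k,c_k$ from Lemma 3.1(iii). Choose $w_k\in S(t_kd,0)$ with $w_k=o(t_k)$. The subgradient inequality and (7), with $y\in Y(d)$, give
$$m_{t_kd}(c_k)\ge m_{t_kd}(w_k)-H[w_k,c_k-w_k]\ge-\tfrac12t_k^2\psi(d)+o(t_k^2).$$
Hence $\psi(d-sv)\le\psi(d)+2Ms^2$ for all small $s>0$.

Consequently, for any $d$, the continuous function $s\mapsto\psi(d-sv)$ has nonpositive upper right Dini derivative at all but at most one point. It is therefore nonincreasing, so $\psi(d-v)\le\psi(d)$ for all $d$. Replacing $d$ by $v-d$ and using that $\psi$ is even gives the reverse inequality. This proves (a).

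For the last assertion, only the necessity of (C1) remains. If (C1) fails at $y$, replace $g$ by
$$\tilde g(x)=Ax+\tfrac12Q[x]-\|x\|^3y .$$
This $C^2$ mapping agrees with $g$ to second order at $0$. For each $t>0$ there is a unit vector $d$ with
$$\langle y,\tilde g(td)\rangle=\tfrac12t^2\langle y,Q[d]\rangle-t^3\|y\|^2<0.$$
By Lemma 3.3, (c) fails for $(f,\tilde g)$, and hence so does (b). □

*Remarks.* With Proposition 2.1, conditions (C1)–(C3) give existence and superlinear convergence of the iterates for every sequence $H_k\to H$ that stays near $H$. The subproblem multipliers are not required to converge.

The necessity arguments do not use (C3). They concern the uniform one-step property, so an individual trajectory may still converge superlinearly when (C2) fails.

If $Z\ne\{0\}$, then (C1) makes $0$ an isolated feasible point. Its role is to complete the list of cases that second-order data can decide. Finally, (C3) takes no credit for curvature of $\theta$, so the theorem does not cover those cases of [12, 13] in which this curvature compensates for an indefinite $H$.

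### 3.1. Nonlinear Programs Revisited

Now let $\mathcal X=\mathbb R^n$ and discard the inactive constraints. Then $\theta$ is the indicator function of
$$K=\{z:z_i\le0\text{ for }i\in\mathcal I,\ z_i=0\text{ for }i\in\mathcal E\},$$
and (9) gives the usual critical cone $C=\{v:Av\in K,\ \langle a,v\rangle=0\}$.

Under (C1) the polyhedron $Y$ contains no line, so $\psi$ is a minimum over its finitely many vertices. We call a vertex $y$ *essential* if $y\in Y(d)$ for all $d$ in some nonempty open set. This notion does not depend on $H$.

**COROLLARY 3.1.** *For a nonlinear program satisfying (C1), and in particular under the Mangasarian–Fromovitz constraint qualification, the following are equivalent:*

(a) *The primal SQP method is well defined and $S$ is partially supercalm.*

(b) *$H[v]>0$ for all nonzero $v\in C$, and $Hv=W_yv$ for all $v\in C$ and all essential vertices $y$.*

*With no constraint qualification assumed, (a) holds for all $C^2$ data agreeing with $(f,g)$ to second order at $0$ if and only if (C1) and (b) hold.*

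*Proof.* We first show that (a) implies (C3), without using (C1). By (1), the only possible element of $S(0,0)$ near $0$ is $0$. Since the method is well defined, $0$ is a local minimizer of $m_0+\frac12H[\cdot]$. As $m_0$ vanishes on $C$, we get $H[v]\ge0$ on $C$. If equality held for a nonzero $v\in C$, then all small positive multiples of $v$ would be local minimizers, and so would belong to $S(0,0)$. This is impossible.

By Theorem 3.2, it remains to identify (C2) with the second condition in (b). If (C2) holds and $y$ is essential, then (13) holds for an open set of $d$, so $B_yv=0$ for $v\in C$.

Conversely, each of the finitely many other vertices attains $\psi$ only on a closed nowhere dense set. By continuity, $\psi$ is the minimum of the forms $B_y[\cdot]$ over the essential vertices. Under (b), each of these forms is invariant under translation by $C$. □

*Remarks.* In [10, Corollary 3.1] one has $Y=\{y\}$ and $H=W_y$, so (C1) and (C2) are automatic. The second-order condition there says that $0\in Hv+N_C(v)$ only for $v=0$. This is equivalent to (C3) when $H[\cdot]\ge0$ on $C$, and otherwise the method is not well defined in our sense. Thus Corollary 3.1 contains that result whenever the method is well defined.

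The selection of multipliers of least curvature is already visible in the derivative formula [10, (22)], which rests on [11], although it is used in [10] only for singleton $Y$. Corollary 3.1 also shows that if any matrix $H$ works, then so does $W_y$ for every essential $y$. For this property, the general functions $g_u$ of [10] cannot succeed where all Lagrangian Hessians fail.

When all constraints are equations, we obtain a characterization for each individual problem with no qualification at all.

**COROLLARY 3.2.** *Let $\mathcal I=\emptyset$ and $y\in Y$. The method is well defined and $S$ is partially supercalm if and only if $g$ maps a neighborhood of $0$ into $\operatorname{rge}A$, the matrix $H$ is positive definite on $\ker A$, and $Hv=W_yv$ for all $v\in\ker A$.*

*Proof.* Here $Z=\ker A^*$ is a subspace, so Lemma 3.3 shows that the first condition is necessary. When it holds, $W_y$ is the same for all $y\in Y$, and we can regard $g$ as a mapping into $\operatorname{rge}A$ without changing $m_x$. Its derivative is then surjective, and Corollary 3.1 applies. □

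So degenerate equations allow the property only if they are, locally, constant linear combinations of independent ones.

Our last result quantifies the estimate (1). It involves one more condition:

- **(C4)** $B_yv=0$ for all $v\in C$ and all $y\in\bigcup_{d\ne0}Y(d)$.

**THEOREM 3.3** (order of the step). *Consider a nonlinear program with locally Lipschitz second derivatives that satisfies (C1)–(C3).*

(a) *There is $L>0$ such that $\|w\|\le L(\|x\|^{3/2}+\|q\|)$ for all $(x,q,w)$ near the origin with $w\in S(x,q)$.*

(b) *If (C4) holds, the exponent $3/2$ can be replaced by $2$.*

(c) *If (C4) fails, then $g$ can be replaced by a cubic polynomial mapping, agreeing with $g$ to second order at $0$, for which no exponent larger than $3/2$ is valid, even with $q=0$.*

*Proof.* We use Hoffman's bound [9]: the distance from a point to the solution set of a consistent finite linear system is at most a constant, depending only on the matrix of the system, times the residual at that point.

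Suppose the estimate fails for an exponent $\gamma\in\{3/2,2\}$. Then there are $w_k\in S(x_k,q_k)$, with $(x_k,q_k,w_k)\to0$, such that $\|w_k\|>k(\|x_k\|^\gamma+\|q_k\|)$. Drop the index $k$ and put $t=\|x\|$. Theorem 3.2 shows that

$$t>0,\qquad w=o(t),\qquad q=o(t). \tag{14}$$

We analyze an arbitrary sequence satisfying (14). Write $G=G(x,w)$. After passing to a subsequence, $x/t\to d$ and the set $J=\{i:G_i=0\}$ is constant. Since the subproblem has linear constraints, there are multipliers $y'\in N_K(0)$, supported on $J$, with

$$\nabla F(x)+\nabla g(x)^*y'+Hw=q. \tag{15}$$

These multipliers are bounded. Indeed, fix $\hat y\in Y$. Then $\langle y'-\hat y,G\rangle\ge0$, and (15) gives $\nabla g(x)^*(y'-\hat y)=O(t)$. Because $G=\nabla g(x)w+G(x,0)$, it follows that $\langle y'-\hat y,G(x,0)\rangle\ge o(t^2)$. If $y'$ were unbounded, normalizing it would produce a nonzero element of $Z$ whose inner product with $Q[d]$ is nonpositive. This contradicts (C1).

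Hence $a+A^*y'=O(t)$, and the set $Y_J$ of elements of $Y$ supported on $J$ contains the cluster points of $y'$. Hoffman's bound gives $y\in Y_J$ with $y'-y=O(t)$. Then (15) becomes

$$Hw+A^*(y'-y)+B_yx=q+O(t^2). \tag{16}$$

Hoffman's bound also gives $v$ with $Av\in K$, $(Av)_i=0$ for $i\in J$, and

$$\|w-v\|\le\kappa\|G-Aw\|=O(t^2), \tag{17}$$

where $\kappa$ depends only on $A$ and $K$. Since $\langle a,v\rangle=-\langle y,Av\rangle=0$, we have $v\in C$. Taking the inner product of (16) with $v$ yields

$$\mu\|v\|^2\le\big(\|q\|+O(t^2)\big)\|v\|-B_y[x,v]. \tag{18}$$

For any $\tilde y\in Y_J$ and $\hat y\in Y$, complementarity and $A^*(\tilde y-\hat y)=0$ give

$$0\le\langle\tilde y-\hat y,\,G-Aw\rangle,\qquad\text{where }G-Aw=Q[x,w]-\tfrac12Q[x]+O(t^3). \tag{19}$$

Take $\tilde y=y$ and $\hat y\in Y(x)$. Using (13) and (17), we obtain
$$B_y[x,v]\ge\tfrac12\big(B_y[x]-\psi(x)\big)-O(t^3)\ge-O(t^3).$$
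Then (17) and (18) give $\|w\|=O(t^{3/2}+\|q\|)$, which proves (a).

Next fix $\tilde y$ and $\hat y$ in (19), divide by $t^2$ and pass to the limit. This shows that $Y_J\subseteq Y(d)$. Under (C4) the last term of (18) therefore vanishes, which proves (b).

For (c), take a unit vector $d$, a multiplier $\hat y\in Y(d)$ and $e\in C$ with $B_{\hat y}e\ne0$. For every $b$, the quadratic $s\mapsto B_{\hat y}[b+se]$ is bounded below by $\psi(b)$. This forces $\beta:=B_{\hat y}[e]>0$. Replace $g$ by
$$\tilde g(x)=Ax+\tfrac12Q[x]-\lambda\langle d,x\rangle^3Q[e],$$
with $\lambda$ to be chosen. Let $x=s^2d-s^3e$ with $s\downarrow0$, so that $t\sim s^2$ and $x/t\to d$. Theorem 3.2 gives $w\in S(x,0)$ with $w=o(t)$. It suffices to rule out $w=o(s^3)$ along a sequence.

Suppose there is such a sequence, and apply the preceding analysis to it. It gives $y\in Y(d)$, and we put $\Delta=B_y-B_{\hat y}$. Then $\Delta[d]=0$, and $\Delta[d,\cdot]$ vanishes on $C$ by (13). Hence
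$$\Delta[x]=s^6\Delta[e],\qquad \Delta[x,w]=s^2\Delta[d,w-v]-s^3\Delta[e,w]\le(M+o(1))s^6 .$$
The constant $M\ge0$ is independent of $\lambda$. This follows from (17), because $Y(d)$ is bounded and $(G-Aw)/s^4\to-\frac12Q[d]$.

For $\tilde g$ we have
$$G-Aw=Q[x,w]-\tfrac12Q[x]+2\lambda s^6Q[e]+o(s^6).$$
The inequality in (19) thus gives $0\le M+(2\lambda-\frac12)\Delta[e]+o(1)$. Choose $\lambda$ with $2\lambda-\frac12>4M/\beta$. Then eventually $B_y[e]\ge\beta/2$.

Finally, $\langle y'-y,Ae\rangle=\langle y',Ae\rangle\le0$, and $B_y[x,e]=-s^3B_y[e]$ by (13). The inner product of (16) with $e$ gives $H[w,e]\ge\frac12\beta s^3-O(s^4)$. This contradicts $w=o(s^3)$. □

*Remark.* For a convergent sequence of iterates with $H_k\to H$, the theorem gives
$$\|x_{k+1}\|=O\big(\|x_k\|^\gamma+\|H_k-H\|\,\|x_k\|\big),$$
with $\gamma=3/2$ in general and $\gamma=2$ under (C4). The sharpness in (c) refers to a single step. The exponent $3/2$ also arises in Anitescu's analysis [1] of a method with quadratically constrained subproblems.

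*Example.* Minimize $-x_1+\frac12\|x\|^2$ over $\mathbb R^2$ subject to $x_1\le0$ and $x_1+\frac12x_2^2\le0$. The problem is strongly convex and satisfies the Mangasarian–Fromovitz constraint qualification. Its multipliers are $y=(1-\beta,\beta)$ for $0\le\beta\le1$, with $W_y=\operatorname{diag}(1,1+\beta)$, and $C=\{v:v_1=0\}$.

For $H=W_y$, the step from $x$ leads to $\big(0,\frac{\beta}{1+\beta}x_2\big)$. Only $\beta=0$ gives superlinear steps, in agreement with the fact that $(1,0)$ is the only essential vertex. Thus uniqueness of the multiplier cannot simply be deleted from [10, Corollary 3.1]. Here the successful multiplier puts all its weight on the redundant constraint.

With $H=I$, condition (C4) fails at $d=(1,0)$. If we subtract $x_1^3$ from the second constraint function, the step from $(s^2,s^3)$ leads to a point with second coordinate $-(1+o(1))s^3$. This exhibits the exponent $3/2$.
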